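\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts,booktabs}
\usepackage[sort,numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\gr}{\operatorname{grad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{The Mixing method without step-size almost always avoids strict saddle points for generic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Mixing method without step-size}
\institute{}
\maketitle

\begin{abstract}
Saddle avoidance on manifolds is usually deduced from a nonsingular Jacobian, which is secured by the choice of step-size. The Mixing method for $n\times n$ semidefinite programs with unit diagonal has no step-size. Its Jacobian is singular wherever it is defined, and its iteration map is in general discontinuous. We prove that on every graph with generic edge weights, and for every rank $p\ge2$, the method nevertheless converges to a strict saddle point only from a null set of initial points. If $p(p+1)/2>n$, then for almost every initial point the limit, when it exists, solves the semidefinite program. For these weights the limit always exists on bipartite graphs swept side by side, and it exists almost surely on complete graphs swept in random order. In general we obtain convergence provided that the smallest normalizing factor of a sweep does not tend to zero. The main step is an exact combinatorial formula for the rank of the iterated map.
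\end{abstract}

\section{Introduction}

Most proofs that a deterministic method avoids strict saddle points go through the following criterion of Lee et al.

\begin{theorem}[\cite{lee19}]\label{thm:lee}
Let $g$ be a $C^1$ map of a manifold to itself with $\det Dg(x)\ne0$ for all $x$. Then the initial points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set.
\end{theorem}

For the Riemannian gradient method with the projection retraction, Zheng and Xia \cite{zx22} verified the hypothesis by proving that $Dg$ has full rank below an explicit step-size. Their bound also keeps every step in the region where the projection is smooth. Mu\c{s}at and Boumal \cite{mb25} showed that $\det Dg\neq0$ is needed only almost everywhere, and that it cannot be dropped. This allows almost every step-size; see also \cite{blp25}. For exact minimization over two blocks, Li et al. \cite{lzt19} assume a mixed Hessian of full rank.

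We study a widely used projection method that has no step-size to adjust. Let $A=(a_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal. The semidefinite program
\begin{equation}\label{sdp}
\max\{\ip AX:~X\succeq0,~X_{11}=\cdots=X_{nn}=1\}
\end{equation}
includes the MaxCut relaxation. Its Burer--Monteiro form \cite{bm03} of rank $p\ge2$ is
\begin{equation}\label{bm}
\min_{V\in\M} f(V)=-\sum_{i<j}a_{ij}\ip{v_i}{v_j},\qquad \M=(S^{p-1})^n,
\end{equation}
where $V=(v_1,\dots,v_n)$ and $X=V^TV$. The \emph{Mixing method} \cite{wck17}, also called block-coordinate maximization \cite{jmr16,eopv18}, minimizes $f$ exactly in one vector at a time:
\begin{equation}\label{mix}
v_i\leftarrow \frac{h_i(V)}{\|h_i(V)\|},\qquad h_i(V)=\sum_j a_{ij}v_j .
\end{equation}
If the \emph{field} $h_i$ vanishes, $v_i$ is left unchanged. A \emph{sweep} updates every vector once. Wang, Chang and Kolter proved global convergence for a damped variant, whose sweep is a diffeomorphism.

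\begin{theorem}[{\cite[Thm. 3.5]{wck17}}]
Let $p>\sqrt{2n}$. For almost every $A$, the cyclic method with $h_i$ in \eqref{mix} replaced by $v_i+\alpha h_i$, where $0<\alpha<1/\max_i\sum_j|a_{ij}|$, converges to a global optimum from almost every initial point.
\end{theorem}

For \eqref{mix} itself they proved local instability of the non-optimal critical points, and convergence to critical points under the assumption that all fields stay bounded away from zero \cite[Assumption 3.2]{wck17}. Even under that assumption, they left open whether the method can land on a non-optimal critical point with positive probability. We answer this question for generic weights on every sparsity pattern.

Let $G$ be the graph on $\{1,\dots,n\}$ in which $i\sim j$ if $a_{ij}\ne0$. Isolated vertices play no role, and we assume that there are none.

\begin{assumption}[Generic weights]\label{ass}
The weights $a_{ij}$ on the edges of $G$ are algebraically independent over $\mathbb{Q}$.
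\end{assumption}

This is the notion of genericity used in rigidity theory \cite{con05}. On any given graph it holds for almost every choice of weights. It is in force throughout, except in Remark \ref{rem:ham}. We work in two settings:
\begin{itemize}
\item[(C)] $G$ is arbitrary, and every sweep uses the order $1,\dots,n$;
\item[(K)] $G$ is complete, and the sweeps use any prescribed sequence of orders.
\end{itemize}

Our main result, Theorem \ref{thm:main}, says that in both settings the method converges to a strict saddle point only from a null set. This includes saddle points at which a field vanishes. For $p(p+1)/2>n$, Theorem \ref{thm:glob} then gives almost sure convergence to a solution of \eqref{sdp} in three cases. The first is a weakened form of the assumption of \cite{wck17} on the fields. The other two need no such assumption. They are bipartite graphs swept side by side, which cover the Grothendieck relaxation \cite{an06}, and complete graphs swept in random order. We do not prove that the assumption on the fields is superfluous in general; see Remark \ref{rem:open}.

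Like \cite{zx22}, we work with the rank in place of the determinant. Here the rank is not full, and it may drop further under iteration. We show that almost everywhere it stabilizes at a value that no orbit can exceed, and that this is enough.

\medskip
\noindent{\bf Notation.} Table \ref{t1} lists the main symbols. Null sets refer to the Riemannian volume. The $i$-th component of $\gr f$ is $-P_{v_i}h_i$. Hence $V$ is critical if and only if $h_i=y_iv_i$ for some real numbers $y_1,\dots,y_n$. At such a point put $S=\operatorname{diag}(y)-A$. Then $SV^T=0$, and the Riemannian Hessian $H$ is given by
\begin{equation}\label{hess}
(H\xi)_i=P_{v_i}\sum_jS_{ij}\xi_j,\qquad \xi\in T_V\M .
\end{equation}
A critical point is \emph{second-order critical} if $H\succeq0$, and a \emph{strict saddle point} otherwise. The set $\Omega_{l,k}$ in the table is open, and $g_{l,k}$ is analytic on it.

\begin{table}[ht]
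\caption{Notation.}\label{t1}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$P_v$ & the projection $I-vv^T$\\
$V^k=(v_1^k,\dots,v_n^k)$ & the iterate after $k$ sweeps\\
$y_i^k$ & the norm of the field used for vertex $i$ in sweep $k$\\
$g_{l,k}$ & the map $V^l\mapsto V^k$\\
$\Omega_{l,k}$ & the points $V^l$ for which sweeps $l+1,\dots,k$ meet no zero field\\
$\varepsilon_{ji}$ & $1$ if $j>i$, and $0$ otherwise\\
\bottomrule
\end{tabular}
\end{table}

\section{Saddle avoidance}

\subsection{Failure of the determinant condition}

Both hypotheses of Theorem \ref{thm:lee} fail for a cyclic sweep $g$.

\begin{example}
On $\Omega_{0,1}$ the point $g(V)$ does not depend on $v_1$, so $\det Dg\equiv0$. Discarding $v_1$ does not repair this. On the path $1\sim2\sim3$ every such sweep ends with $v_3=\pm v_2$, so the induced map on the pairs $(v_2,v_3)$ is singular too.

Next, let vertex $1$ have exactly three neighbors, with absolute weights that satisfy the strict triangle inequalities. Then $h_1$ vanishes at a configuration in which these three vectors are not collinear. The map $h_1:\M\to\RR^p$ is a submersion there. Hence $h_1/\|h_1\|$ takes every value in each neighborhood of this point, and $g$ is discontinuous.
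\end{example}

\begin{remark}
We do not know whether $\Omega_{0,k}$ is connected. A priori, the rank of $Dg_{0,k}$ could be smaller on one component than on the others, and that component could be mapped into the stable set of a saddle point. The next subsection excludes this.
\end{remark}

\subsection{The rank of the iteration}

Call a permutation $\sigma$ of $\{1,\dots,n\}$ \emph{admissible} if $\sigma(j)=j$ or $\sigma(j)\sim j$ for each $j$. Define
\begin{equation}\label{R}
R=\max_{\sigma\text{ admissible}}\#\{j:~\sigma(j)<j\},\qquad m=(p-1)R .
\end{equation}
For the complete graph $R=n-1$.

In setting (C), the vector $v_i^t$ is computed from the vectors $v_j^{t-\varepsilon_{ji}}$ with $j\sim i$. We call $(i,t)$ a \emph{node}, and the nodes $(j,t-\varepsilon_{ji})$ its \emph{predecessors}. We first find a cut of $R$ nodes in this periodic network. The idea comes from dynamic network flows \cite{orlin83}, and it needs only the following classical duality theorem \cite{sch03}.

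\begin{lemma}[Egerv\'ary's theorem]\label{lem:eg}
Suppose that a bipartite graph with integer edge weights has a perfect matching. Then there are integer vertex labels whose total is the maximum weight of a perfect matching, and such that the weight of each edge is at most the sum of the labels of its ends.
\end{lemma}

\begin{lemma}\label{lem:up}
There is $s\ge1$ such that $\rk Dg_{l,l+s}\le m$ on $\Omega_{l,l+s}$ for every $l\geq 0$.
\end{lemma}

\begin{proof}
In setting (K) take $s=1$, since a sweep does not depend on the first vector that it updates.

In setting (C) we may take $l=0$. Formula \eqref{R} is an assignment problem with weights $\varepsilon_{ji}$. By Lemma \ref{lem:eg} there are integers $b_j,c_i$ with
\[
c_i-b_j\ge\varepsilon_{ji}\quad\text{if } j\sim i \text{ or } j=i,\qquad \sum_i(c_i-b_i)=R .
\]
Adding a constant to all of them, we may assume that $b_i\ge0$. The cut $\{(i,t):b_i<t\le c_i\}$ has $R$ nodes. If $t>c_i$, each predecessor $(j,t')$ of $(i,t)$ satisfies $t'=t-\varepsilon_{ji}>b_j$. By induction along the order of the updates, every $v_i^t$ with $t>c_i$ is a function of the $R$ vectors on the cut. This function is analytic near any values for which no field vanishes. For $s>\max_ic_i$, the map $g_{0,s}$ therefore factors locally through $(S^{p-1})^R$.
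\qed
\end{proof}

For the lower bound we treat all components of $\Omega_{0,k}$ at once, by allowing both signs of every square root. Number the single updates $\tau=1,2,\dots$. A \emph{signed run} of length $N$ from $V$ consists of nonzero real numbers $\rho_1,\dots,\rho_N$ such that, if update $\tau$ is performed as $v_i\leftarrow h_i/\rho_\tau$, then $\rho_\tau^2=\|h_i\|^2$. As long as no field vanishes, the Mixing method is the signed run with all $\rho_\tau>0$.

Let $\mathcal A_N$ be the ring of real polynomials in the entries of $V$ and in $\rho_1^{\pm1},\dots,\rho_N^{\pm1}$. The field $h^{(\tau)}$ used in update $\tau$ has entries in $\mathcal A_{\tau-1}$.

Fix a unit vector $e$ and put $V^\circ=(e,\dots,e)$. In a signed run from $V^\circ$ all vectors equal $\pm e$. Thus every field has the form $(\sum_j\pm a_{ij})e$, which is nonzero by Assumption \ref{ass}.

\begin{lemma}\label{lem:sign}
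If $\Theta\in\mathcal A_N$ is nonzero on every signed run of length $N$ from $V^\circ$, then the same is true with $V^\circ$ replaced by almost every $V\in\M$.
\end{lemma}

\begin{proof}
For $N=0$, $\Theta$ is a nonzero analytic function on the connected manifold $\M$. Let $N\ge1$. Multiply $\Theta$ by a power of $\rho_N$ to clear negative powers of $\rho_N$, and replace $\rho_N^2$ by $\|h^{(N)}\|^2$. This does not change its zeros on signed runs. So we may assume that $\Theta=\Theta_0+\rho_N\Theta_1$ with $\Theta_0,\Theta_1\in\mathcal A_{N-1}$. Put
\[
\Theta'=\Theta_0^2-\|h^{(N)}\|^2\Theta_1^2\in\mathcal A_{N-1}.
\]
Every signed run of length $N-1$ from $V^\circ$ has two extensions, and $\Theta'$ is the product of the two corresponding values of $\Theta$. The induction hypothesis therefore applies to $\Theta'$. On any signed run of length $N$ we have $\Theta'=\Theta\cdot(\Theta_0-\rho_N\Theta_1)$, so $\Theta'\ne0$ implies $\Theta\ne0$.
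\qed
\end{proof}

\begin{lemma}\label{lem:base}
Fix a signed run of $k$ sweeps from $V^\circ$. Let $J$ be the linear map of $\RR^n$ obtained by performing the scalar updates
\begin{equation}\label{scal}
z_i\leftarrow\rho_\tau^{-1}\sum_ja_{ij}z_j
\end{equation}
in the same order. Then $\rk J\ge R$.
\end{lemma}

\begin{proof}
In setting (K), let $i$ and $i'$ be updated consecutively. Consider the map from $(z_j)_{j\ne i}$ before the update of $i$ to $(z_j)_{j\ne i'}$ after it. It is the identity if $i=i'$, and it is invertible otherwise because $a_{ii'}\ne0$. Hence $\rk J\ge n-1$.

Now consider (C). Fix the signs of all the vectors $\pm e$ in the run. Then each $\rho_\tau$ is a fixed signed sum of the weights at one vertex, and the entries of $J$ are rational functions of the weights over $\mathbb Q$. By Assumption \ref{ass}, it suffices to find some real weights for which $J$ is defined and has rank at least $R$.

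Take $\sigma$ optimal in \eqref{R}. For a cycle of $\sigma$, let $\ell$ be its length and $w$ the number of its elements with $\sigma(j)<j$. A transposition has $w=1$. If $\ell\ge3$ and $w\le\ell/2$, we can replace the cycle by $\lfloor\ell/2\rfloor$ transpositions and at most one fixed point. So we may assume that $\ell/2<w<\ell$ whenever $\ell\ge3$.

Multiply the weights of all edges not of the form $\{j,\sigma(j)\}$ by $\delta$, and let $\delta\to0$. At a fixed point of $\sigma$, the coefficients $a_{ij}/\rho_\tau$ do not depend on $\delta$. At any other vertex they converge, and the limits are nonzero exactly on the edges of its cycle. Thus $J$ converges, and the principal submatrix of the limit on the non-fixed vertices is block diagonal, with one block for each cycle. Since the rank is lower semicontinuous, it remains to show that each block has rank at least $w$.

For a transposition each update copies the other value up to sign, so the rank is one. For a longer cycle write $\sigma(i_r)=i_{r+1}$, with $i_\ell=i_0$. Extend the recursion to all sweeps $t\in\mathbb Z$, with arbitrary nonzero coefficients on the cycle edges. Assign to each node the time
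\[
\theta(i_r,t)=t+\frac{rw}{\ell}-\sum_{q=0}^{r-1}\varepsilon_{i_qi_{q+1}} .
\]
The values for $r=0$ and $r=\ell$ agree. A node $\nu=(i_r,t)$ has two predecessors. The one at $i_{r-1}$, denoted by $\nu^-$, is earlier than $\nu$ by $w/\ell$. The one at $i_{r+1}$ is earlier by $1-w/\ell$, so it lies strictly between $\nu^-$ and $\nu$. Hence the equation at $\nu$ can be solved for its latest term, at $\nu$, and also for its earliest term, at $\nu^-$. Moreover, $\nu\mapsto\nu^-$ is a bijection of the nodes.

It follows that arbitrary values on the nodes with $\theta_0\le\theta<\theta_0+w/\ell$ extend uniquely, forwards and backwards, to a solution for all $t\in\mathbb Z$. There are $\ell$ nodes per unit of time, so some such window contains at least $w$ nodes. The solution space therefore has dimension at least $w$. A solution that vanishes at $t=k$ vanishes for all $t\ge k$, hence on a whole window, hence identically. So its values at $t=k$ determine the solution. These values lie in the range of the block, whose rank is thus at least $w$.
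\qed
\end{proof}

\begin{proposition}\label{prop:rank}
For almost every $V^0\in\M$, no field used by the method vanishes, and $\rk Dg_{0,k}(V^0)\ge m$ for all $k$, with equality for $k\ge s$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:sign}, applied to $\|h^{(N+1)}\|^2$ for every $N$, gives the first assertion.

Along a signed run of $k$ sweeps, define a linear map of $(\RR^p)^n$ as follows. First replace each $\xi_i$ by $P_{v_i}\xi_i$. Then, at update $\tau$, set $\xi_i\leftarrow\rho_\tau^{-1}P_{v_i}\sum_ja_{ij}\xi_j$, where $v_i$ is the updated vector. The matrix of this map has entries in $\mathcal A_{nk}$. For the positive run it has the rank of $Dg_{0,k}$. For a signed run from $V^\circ$ it equals $J\otimes P_e$, which has rank at least $m$ by Lemma \ref{lem:base}. Apply Lemma \ref{lem:sign} to the sum of the squares of its $m\times m$ minors. Equality for $k\geq s$ follows from Lemma \ref{lem:up}.
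\qed
\end{proof}

\subsection{Instability of strict saddle points}

Assumption \ref{ass} allows us to differentiate algebraic identities with respect to the weights. For each edge there is a derivation $\partial$ of the field $\RR$ that equals $1$ on the weight of that edge and $0$ on all other weights. Indeed, a derivation can be prescribed freely on a transcendence basis of $\RR$ over $\mathbb Q$ \cite[Ch. VIII, \S5]{lang02}. We apply $\partial$ to vectors entrywise. Note that $\ip{v}{\partial v}=0$ for every unit vector $v$.

\begin{lemma}\label{lem:gen}
Let $V\in\M$.
\begin{itemize}
\item[(i)] Suppose that $z_1,\dots,z_n\in\RR^p$ satisfy $z_i=0$ whenever $h_i(V)\ne0$, and $P_{v_i}\sum_ja_{ij}z_j=0$ for all $i$. Then $z=0$.
\item[(ii)] If $V$ is critical, then $\ker H=\{\xi\in T_V\M:~\sum_jS_{ij}\xi_j=0\text{ for all }i\}$.
\item[(iii)] If $V$ is critical and $G$ is complete, then $y_i\ne0$ for all $i$.
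\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $Z=\{i:h_i=0\}$, and write $\sum_ja_{ij}z_j=\mu_iv_i$. Apply the derivation of an edge to the equations $h_i=0$, take inner products with $z_i$, and sum over $i\in Z$. The terms containing $\partial v_j$ add up to $\sum_j\mu_j\ip{v_j}{\partial v_j}=0$. Hence
\begin{equation}\label{edge}
\ip{z_i}{v_j}+\ip{z_j}{v_i}=0\qquad\text{for all } i\sim j .
\end{equation}
Therefore $\mu_i=\sum_ja_{ij}\ip{z_j}{v_i}=-\ip{z_i}{h_i}=0$.

Each row $\zeta\in\RR^n$ of $z$ is thus supported in $Z$ and satisfies $A\zeta=0$. If $x\in\RR^n$ satisfies $(Ax)_i=0$ for $i\in Z$, the same differentiation gives $\zeta_ix_j+\zeta_jx_i=0$ for $i\sim j$. The choice $x=\zeta$ yields $\zeta_i\zeta_j=0$. The rows of $V$ yield $\zeta_iv_j+\zeta_jv_i=0$, so $|\zeta_i|=|\zeta_j|$. Hence $\zeta$ vanishes at both ends of every edge.

(ii) Let $H\xi=0$, so that $\sum_jS_{ij}\xi_j=\mu_iv_i$ for some $\mu_i$. Apply a derivation to $\sum_jS_{ij}v_j=0$, take inner products with $\xi_i$, and sum. The terms containing $\partial y_i$ or $\partial v_j$ vanish, which gives \eqref{edge} with $\xi$ in place of $z$. Hence $\mu_i=-\sum_ja_{ij}\ip{\xi_j}{v_i}=\ip{\xi_i}{h_i}=0$. The other inclusion is clear from \eqref{hess}.

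(iii) Fix $i$ and $r$. Consider the pairs $(X,S)$ of symmetric matrices such that $X\succeq0$ has rank $r$ and unit diagonal, $SX=0$, $S_{ii}=0$, and the $i$-th column of $S$ is nonzero. The possible $X$ form a set of dimension at most $n(r-1)-r(r-1)/2$.

For given $X$, the equation $SX=0$ defines a space of dimension $(n-r)(n-r+1)/2$. If some member has a nonzero $i$-th column, then $\ker X$ contains a vector $u$ with $u_i\ne0$. The matrix $uu^T$ then shows that $S_{ii}=0$ is a nontrivial condition. So the pairs form a set of dimension at most
\[
n(r-1)-\frac{r(r-1)}2+\frac{(n-r)(n-r+1)}2-1=\frac{n(n-1)}2-1 .
\]
The off-diagonal parts of these matrices $S$ thus form a semialgebraic set defined over $\mathbb Q$ with empty interior. Such a set lies in the zero set of a nonzero polynomial over $\mathbb Q$ \cite{bcr98}, so it does not contain $-A$.
\qed
\end{proof}

A sweep need not be continuous at a critical point with a zero field. We therefore linearize the equations that a sweep satisfies, and use the following normal form \cite{gan59}.

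\begin{lemma}[Weierstrass form]\label{lem:w}
Let $E,F$ be real square matrices with $\det(\lambda E-F)\not\equiv0$. In suitable linear coordinates $\xi=(\xi_-,\xi_+)$, the relation $E\xi'=F\xi$ is equivalent to
\[
\xi'_-=T\xi_-,\qquad N\xi'_+=\xi_+,
\]
where $N$ is nilpotent. The block $\xi_+$ is present if $E$ is singular. A change of coordinates in this block makes $\|N\|$ arbitrarily small.
\end{lemma}

\begin{proposition}\label{prop:loc}
Let $V^*$ be a strict saddle point with all $y_i\ge0$. Then $V^*$ has an open neighborhood $U$ such that, for every $l$, the set
\[
\mathcal N_l(U)=\{V:~g_{l,k}(V)\in U\text{ for all }k\ge l\}
\]
is null.
\end{proposition}

\begin{proof}
Let $\prec$ be the order of a sweep. Its input $V$ and output $V'$ always satisfy the smooth equations
\begin{equation}\label{impl}
P_{v_i'}\Big(\sum_{j\prec i}a_{ij}v_j'+\sum_{j\succ i}a_{ij}v_j\Big)=0,\qquad i=1,\dots,n .
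\end{equation}
Define operators on $T_{V^*}\M$ by $(Y\xi)_i=y_i\xi_i$ and $(L\xi)_i=P_{v_i^*}\sum_{j\prec i}a_{ij}\xi_j$. The linearization of \eqref{impl} at $(V^*,V^*)$ is
\[
E\xi'=F\xi,\qquad E=Y-L,\quad F=L^T,
\]
and $E-F=H$. We claim that there are $\kappa>1$ and a quadratic form $Q$, positive on some vector, such that for every order in use
\begin{equation}\label{cone}
Q(\xi')>\kappa Q(\xi)\qquad\text{whenever } E\xi'=F\xi\text{ and }(\xi,\xi')\ne0 .
\end{equation}

\emph{Case 1: all $y_i>0$.} Then $E$ is invertible and $\xi'-\xi=-E^{-1}H\xi$. Since $E+E^T-H=Y$, we have the classical Gauss--Seidel identity \cite{ost54}
\[
\ip{H\xi}{\xi}-\ip{H\xi'}{\xi'}=\ip{Y(\xi'-\xi)}{\xi'-\xi}\ge c\|H\xi\|^2 .
\]
Also $\|\xi'-\xi\|\le C\|H\xi\|$. The constants $c,C>0$ can be chosen to serve all of the finitely many orders. Let $\Pi$ be the orthogonal projection onto $\ker H$. For $\gamma,\eta>0$ put
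\[
Q(\xi)=-\ip{H\xi}{\xi}-\eta\|\Pi\xi\|^2,\qquad\kappa=1+2\gamma .
\]
From $\|\Pi\xi'\|^2\le(1+\gamma)\|\Pi\xi\|^2+(1+1/\gamma)C^2\|H\xi\|^2$ we get
\[
Q(\xi')-\kappa Q(\xi)\ge\big(c-\eta(1+1/\gamma)C^2\big)\|H\xi\|^2+2\gamma\ip{H\xi}{\xi}+\eta\gamma\|\Pi\xi\|^2 .
\]
As $|\ip{H\xi}\xi|=O(\|H\xi\|^2)$, the right side is positive definite if we choose first $\gamma$ and then $\eta$ small. The form $Q$ is positive on an eigenvector of $H$ with negative eigenvalue.

\emph{Case 2: some $y_i=0$.} By Lemma \ref{lem:gen}(iii) we are in setting (C), so there is only one order. The block triangular operator $E$ is singular.

Suppose that $\det(\lambda E-F)\equiv0$. For each non-real $\omega$ with $|\omega|=1$, the choice $\lambda=\omega^2$ gives a complex unit vector $z$ with
\[
\omega Yz=(\omega L+\bar\omega L^T)z .
\]
The operator on the right is Hermitian. Taking the imaginary part of the inner product with $z$ gives $z^*Yz=0$, and so $Yz=0$ because $Y\succeq0$. Let $\omega\to1$, pass to a limit of the vectors $z$, and take its real or imaginary part. We obtain a real $z\ne0$ with $Yz=0$ and $(L+L^T)z=0$. This contradicts Lemma \ref{lem:gen}(i).

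Thus Lemma \ref{lem:w} applies. Put $\kappa=\|T\|^2+2$, arrange that $\kappa\|N\|^2\le1/2$, and let $Q(\xi)=\|\xi_+\|^2-\|\xi_-\|^2$. Then
\[
Q(\xi')-\kappa Q(\xi)\ge\tfrac12\|\xi'_+\|^2+2\|\xi_-\|^2 .
\]
The pair $(\xi'_+,\xi_-)$ determines $(\xi,\xi')$ linearly, so \eqref{cone} holds. This proves the claim.

By compactness of the unit sphere, there is $\delta>0$ such that $Q(\xi')\ge\kappa Q(\xi)$ whenever $\|E\xi'-F\xi\|\le\delta\|(\xi,\xi')\|$. Use orthogonal projection onto $T_{V^*}\M$ as a chart, and let $U$ be a small ball in this chart. Let $\xi^k$, $k\ge l$, be the difference in the chart of two orbits that stay in $U$. Both orbits satisfy \eqref{impl}. If $U$ is small enough, the mean value inequality gives
\[
\|E\xi^{k+1}-F\xi^k\|\le\delta\|(\xi^k,\xi^{k+1})\| .
\]
Hence $Q(\xi^k)\ge\kappa^{k-l}Q(\xi^l)$. Since $\xi^k$ is bounded, $Q(\xi^l)\le0$. Fix a vector on which $Q$ is positive. The Borel set $\mathcal N_l(U)$ meets every line parallel to this vector at most once, so it is null by Fubini's theorem.
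\qed
\end{proof}

\subsection{The avoidance theorem}

The preimage of a null set under a sweep need not be null. Proposition \ref{prop:rank} replaces this property: along almost every orbit, a set of trapped iterates can be thickened without changing its future.

\begin{theorem}\label{thm:main}
Let $p\ge2$, let the weights satisfy Assumption \ref{ass}, and consider setting (C) or (K). Then for almost every $V^0\in\M$, if the iterates of the Mixing method converge, their limit is a second-order critical point of \eqref{bm}.
\end{theorem}

\begin{proof}
The field used for vertex $i$ in sweep $k$ equals $y_i^kv_i^k$. Hence every limit of the method is a critical point with all $y_i\ge0$. By Lindel\"of's theorem, countably many of the neighborhoods $U$ from Proposition \ref{prop:loc} cover all strict saddle points of this kind.

Suppose that the theorem fails. Then there are such a set $U$, an index $l$, and a compact set $B$ of positive measure with $g_{0,k}(B)\subset U$ for all $k\ge l$. We may assume that the conclusions of Proposition \ref{prop:rank} hold at every point of $B$. Choose $V^0\in B$ such that each of its neighborhoods meets $B$ in a set of positive measure.

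Let $\phi=g_{l,l+s}$. By Lemma \ref{lem:up}, $D\phi$ has rank at most $m$ near $V^l$. Since $g_{0,l+s}=\phi\circ g_{0,l}$, its rank at $V^l$ is at least $m$. By the constant rank theorem, $\phi$ is a submersion from an open neighborhood $O\subset\Omega_{l,l+s}$ of $V^l$ onto an embedded $m$-dimensional submanifold $\Sigma$. We take $O$ so small that $g_{l,k}(O)\subset U$ for $l\le k\le l+s$.

The map $g_{0,l+s}$ sends a neighborhood of $V^0$ into $\Sigma$, and it has rank $m$ at $V^0$. It is therefore a submersion into $\Sigma$ near a small closed ball $O_0$ centered at $V^0$. Preimages of null sets under submersions are null. Hence the compact set $B'=g_{0,l+s}(B\cap O_0)$ has positive measure in $\Sigma$. By Fubini's theorem, $O\cap\phi^{-1}(B')$ has positive measure in $\M$.

Start the method at time $l$ from a point of $O\cap\phi^{-1}(B')$. The orbit stays in $U$ up to time $l+s$, by the choice of $O$. From then on it coincides with the orbit of a point of $B$. Thus $O\cap\phi^{-1}(B')\subset\mathcal N_l(U)$, which contradicts Proposition \ref{prop:loc}.
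\qed
\end{proof}

\section{Convergence to global solutions}

\subsection{Convergence of the iterates}

An update that replaces $v_i$ by $v_i'$ decreases $f$ by
\begin{equation}\label{dec}
\|h_i\|-\ip{h_i}{v_i}=\tfrac12\|h_i\|\,\|v_i'-v_i\|^2 .
\end{equation}
So $f(V^k)$ decreases to a limit $f_\infty$. We combine \eqref{dec} with a standard tool, as in \cite{ama05}.

\begin{lemma}[{\L}ojasiewicz inequality]
Let $f$ be analytic on a compact analytic Riemannian manifold, and let $f_\infty\in\RR$. There are $c>0$ and $\beta\in(0,1)$ such that $\|\gr f\|\ge c|f-f_\infty|^{1-\beta}$ wherever $f$ is close enough to $f_\infty$.
\end{lemma}

Put $\psi=(f-f_\infty)^\beta/(c\beta)$. If $f(V)\ge f(V')\ge f_\infty$ and $f(V)$ is close to $f_\infty$, concavity gives
\begin{equation}\label{loj}
f(V)-f(V')\le\|\gr f(V)\|\,\big(\psi(V)-\psi(V')\big).
\end{equation}

\begin{proposition}\label{prop:conv}
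For every $V^0$, the iterates converge in each of the following cases.
\begin{itemize}
\item[(a)] In setting (C) or (K), if $\limsup_{k\to\infty}\min_iy_i^k>0$.
\item[(b)] In setting (C), if $G$ is bipartite with sides $\{1,\dots,n_1\}$ and $\{n_1+1,\dots,n\}$.
\item[(c)] Almost surely, if $G$ is complete and the orders of the sweeps are independent uniformly random permutations.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take a subsequence along which $\min_iy_i^k\ge\delta>0$ and $V^k\to V^*$. By \eqref{dec}, $V^k-V^{k-1}\to0$ along it. Hence $h_i(V^*)=y_iv_i^*$ with $y_i\ge\delta$, and $f(V^*)=f_\infty$. Every update fixes $V^*$ and is continuous there. So whenever $V^k$ lies in a small ball around $V^*$, all fields of the next sweep have norm at least $\delta/2$, and
\[
f(V^k)-f(V^{k+1})\ge\frac\delta4\|V^{k+1}-V^k\|^2 .
\]
By \eqref{impl}, $\|\gr f(V^k)\|\le C\|V^{k+1}-V^k\|$. For $V^k$ in the ball, \eqref{loj} now gives
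\[
\|V^{k+1}-V^k\|\le C'\big(\psi(V^k)-\psi(V^{k+1})\big).
\]
Sum this inequality, starting from a late term of the subsequence. It follows that the iterates never leave the ball and have finite total length.

(b) Let $W^r$ be the point after $r$ half-sweeps, each of which updates one side. Put $\Delta^r=W^{r+1}-W^r$ and $\gamma_r=\|\gr f(W^r)\|$. For $r\ge1$ the gradient at $W^r$ vanishes on the side just updated. On the other side, its $i$-th component has norm $\|h_i\|\,\|P_{v_i}\Delta^r_i\|$. By \eqref{dec},
\[
\gamma_r^2\le C\big(f(W^r)-f(W^{r+1})\big).
\]
Together with \eqref{loj} this gives $\sum_r\gamma_r<\infty$. It remains to show that $\|\Delta^r\|=O(\gamma_r+\gamma_{r+1})$.

If not, then along a subsequence $\Delta^r\ne0$ and $\gamma_r+\gamma_{r+1}=o(\|\Delta^r\|)$. We may assume that the same side $\mathcal I$ is updated each time, that $W^r\to V$, and that $\Delta^r/\|\Delta^r\|\to z\ne0$. Then $z$ is supported in $\mathcal I$.

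If $i\in\mathcal I$ and $h_i(V)\ne0$, then $\Delta_i^r\to0$ by \eqref{dec}. Hence $\|P_{v_i}\Delta_i^r\|\ge\|\Delta_i^r\|/2$ eventually, so $\|\Delta^r_i\|=O(\gamma_r)$ and $z_i=0$. For $j\notin\mathcal I$, the $j$-th components of the gradients at $W^r$ and $W^{r+1}$ differ by $P_{v_j}\sum_ia_{ji}\Delta_i^r$. In the limit we get $P_{v_j}\sum_ia_{ji}z_i=0$. For $j\in\mathcal I$ this equation is trivial. Lemma \ref{lem:gen}(i) gives $z=0$, a contradiction.

(c) The first vertex of a sweep is uniformly distributed. By \eqref{dec}, the conditional expectation of $f(V^k)-f(V^{k+1})$ is at least
\[
\frac1n\sum_i\big(\|h_i(V^k)\|-\ip{h_i(V^k)}{v_i^k}\big).
\]
Since $f$ is bounded, these nonnegative quantities are almost surely summable. Then every accumulation point satisfies $h_i=\|h_i\|v_i$ for all $i$, and $h_i\ne0$ there by Lemma \ref{lem:gen}(iii). In a sweep that starts near such a point, all fields are bounded away from zero. So (a) applies.
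\qed
\end{proof}

\subsection{Global optimality}

For almost every dense matrix $A$, the next statement is due to Boumal, Voroninski and Bandeira \cite{bvb20}. Sparse matrices form a null set, so we give a proof that applies to every graph. It follows the usual rank-reduction path \cite{pat98}.

\begin{proposition}\label{prop:opt}
If $p(p+1)/2>n$ and $V$ is second-order critical, then $V^TV$ solves \eqref{sdp}.
\end{proposition}

\begin{proof}
There is a symmetric $p\times p$ matrix $K\ne0$ with $\ip{v_i}{Kv_i}=0$ for all $i$. After multiplying it by a real number, we may assume that its smallest eigenvalue is $-1$. For $0\le t\le1$ the point $V_t=(I+tK)^{1/2}V$ lies on $\M$ and is critical, with the same matrix $S$.

For $t<1$, Lemma \ref{lem:gen}(ii) shows that $\xi\mapsto(I+tK)^{-1/2}\xi$ maps the kernel of the Hessian at $V$ onto the kernel at $V_t$. Thus the Hessians vary continuously and have constant nullity for $t\in[0,1)$, so their inertia is constant. By continuity, $V_1$ is second-order critical.

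Since $\rk V_1<p$, some unit vector $u$ is orthogonal to all columns of $V_1$. Taking $\xi_i=\zeta_iu$ in \eqref{hess} gives $\zeta^TS\zeta\ge0$ for all $\zeta\in\RR^n$. Every feasible $X$ therefore satisfies
\[
\ip AX=\sum_iy_i-\ip SX\le\sum_iy_i=\ip A{V^TV}.
\]
Hence $V^TV$ is optimal.
\qed
\end{proof}

\begin{theorem}\label{thm:glob}
Let the weights satisfy Assumption \ref{ass}, and let $p\geq2$. Draw $V^0$ from a density on $\M$, independently of the orders of the sweeps. In cases (b) and (c) of Proposition \ref{prop:conv}, the Mixing method converges almost surely to a second-order critical point $V$. In setting (C) on an arbitrary graph, and in setting (K), the same holds almost surely on the event $\limsup_k\min_iy_i^k>0$. If $p(p+1)/2>n$, then $V^TV$ is a global solution of \eqref{sdp}.
\end{theorem}

\begin{proof}
Combine Proposition \ref{prop:conv}, Theorem \ref{thm:main} and Proposition \ref{prop:opt}. In case (c), apply Theorem \ref{thm:main} to each sequence of orders and use Fubini's theorem.
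\qed
\end{proof}

\begin{remark}\label{rem:ham}
Part of the result holds without Assumption \ref{ass}. In setting (C), suppose only that $a_{12}a_{23}\cdots a_{n1}\ne0$. This covers an unweighted graph numbered along a Hamiltonian cycle. The update of $i$ sends $(v_j)_{j\ne i}$ to $(v_j)_{j\ne i+1}$, with indices modulo $n$. It replaces $v=v_{i+1}$ by $(av+u)/\|av+u\|$, where $a\ne0$ and $u$ depends only on the other vectors. This is a local diffeomorphism off the null set $a+\ip vu=0$, so preimages of null sets are null. Hence Proposition \ref{prop:rank} holds with $R=n-1$ and $s=1$.

Neither Case 1 of Proposition \ref{prop:loc} nor Proposition \ref{prop:conv}(a) uses genericity. For such weights, the proof of Theorem \ref{thm:main} therefore gives almost sure convergence to a second-order critical point on the event $\limsup_k\min_iy^k_i>0$.
\end{remark}

\begin{remark}\label{rem:open}
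Two questions remain open. First, for the cyclic order outside case (b), we have not excluded a set of positive measure on which $\min_iy_i^k\to0$ and the iterates fail to converge. Such behavior would resemble the cycling in Powell's examples for exact coordinate minimization \cite{pow73}. Second, we do not know whether Theorem \ref{thm:main} holds for all weights.
\end{remark}

\end{document}
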